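# Hexagonal Crystallization and Cavities in Unions of Balls Minimizing the First Dirichlet Eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study, for large $m$, the unions of $m$ unit balls in $\mathbb R^d$, $d\ge2$, that minimize the first Dirichlet eigenvalue. The minimal value is shown to be asymptotic to $\lambda_B(\theta_d/m)^{2/d}$, where $\lambda_B$ is the eigenvalue of the unit ball and $\theta_d$ is the density of the thinnest covering by balls, and the rescaled minimizers converge to a ball. In the plane we determine the minimal value up to $O(m^{-3/2})$ and prove crystallization. For any fixed tolerance, all but $O(\sqrt m)$ centers have the neighborhood of the hexagonal covering, and the orientation of this pattern is coherent on average over distances $o(\sqrt m)$. Holes are confined to a boundary layer and touch at most $O(\sqrt m\log m)$ discs. In contrast, for $d\ge4$ and $m$ large, every minimizer encloses at least $c\,m^{1-2/d}$ cavities.

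## 1 Introduction

The Faber–Krahn inequality identifies the ball as the set of given volume with the lowest first Dirichlet eigenvalue. Birgin, Fernandez, Haeser and Laurain [3] asked what happens when the set must be assembled from $m$ equal discs. They proved that a minimizer exists and is connected, computed the gradient of the eigenvalue, and proposed candidates for $m\le10$. They also made three predictions: minimizers should approach a disc as $m\to\infty$, the hexagonal covering lattice should govern their structure for large $m$, and they should have no gaps. We are not aware of an earlier proof of any of these, or of a determination of the asymptotic behavior of the minimal value.

Several related problems have been studied. The thinnest covering of the plane by equal discs is hexagonal [13], and nearly optimal coverings are nearly hexagonal around most centers [11]. The covering of a given region by many discs is treated in [4]. For the combinatorial Laplacian on $\mathbb Z^2$, minimizers of the first eigenvalue converge to a disc [17]. Honeycomb patterns also arise for the torsional rigidity under an inradius constraint [6]. In each of these problems the lattice, the covering condition or a bound on the gaps is imposed. Here none of them is. The balls may leave gaps, and the eigenvalue penalizes a gap through its capacity, which can be small.

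In this paper we prove the first prediction in every dimension $d\ge2$ and the second in the plane. For large $m$, we prove the third in the plane away from a boundary layer, and we disprove its analogue for $d\ge4$.

More precisely, Theorem 1 shows that the minimal value $\Lambda_m$ satisfies $m^{2/d}\Lambda_m\to\lambda_B\theta_d^{2/d}$ and that the rescaled minimizers converge to a ball. The spectral problem is thus asymptotically equivalent to the sphere covering problem. In the plane, Theorem 2 gives

$$\Lambda_m=\frac{2\pi j_{0,1}^2}{3\sqrt3\,m}+O(m^{-3/2}),$$

where $j_{0,1}$ is the first positive zero of the Bessel function $J_0$. It also bounds the total squared deviation from the hexagonal pattern by $C\sqrt m$, which is the optimal order, and establishes long-range orientational order. Theorem 3 shows that the closed discs cover, without any gap, a disc of asymptotically full radius. Holes in the remaining boundary layer are not excluded. Finally, Theorem 4 shows that for $d\ge4$ and large $m$, every minimizer has at least $c\,m^{1-2/d}$ cavities.

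The role of the dimension can be anticipated as follows. Dilating a covering by the factor $1+\delta$ lowers the eigenvalue by an amount of order $\delta$, and typically opens cavities of size $\delta$. Their capacity is of order $1/|\log\delta|$ in the plane, but it is $o(\delta)$ for $d\ge4$. The difficulty for $d\ge4$ is that neither the optimal covering nor the geometry of the boundary of a minimizer is known. We overcome it with a deformation that is valid for all configurations, including the singular ones excluded from the sensitivity analysis in [3].

Some of our tools are adapted from other settings. The comparison argument in Lemma 2 is a discrete counterpart of the growth estimate of Alt and Caffarelli [1]. Lemma 4 builds on the classical area comparison for coverings [8]. The deformation in Sect. 4 uses the sup-convolution of [14] and a weighted energy estimate from [2]. Orientation fields of bounded variation were obtained for a dislocation model in [15] and for sticky discs in [9]. Our argument for this point rests instead on an algebraic identity for triangles.

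The paper has four further sections. Sect. 2 states the problem and determines the asymptotic shape. Sect. 3 treats the plane, and Sect. 4 treats dimensions $d\ge4$. Open questions are collected in Sect. 5.

**Notation:** We write $|\cdot|$ for the Euclidean norm and for the Lebesgue measure. The open ball with center $y$ and radius $s$ is $B(y,s)$, and $B_s:=B(0,s)$. The first Dirichlet eigenvalue of a bounded open set $D$ is $\lambda(D)$, and $\lambda_B:=\lambda(B_1)$. Functions in $H^1_0(D)$ are extended by zero. The positive constants $c,C,C_0,\dots$ depend only on $d$, and "$m$ large" means $m\ge m_0(d)$.

## 2 Problem Setting and Asymptotic Shape

Let $d\ge2$. By scaling we may take the common radius equal to one. We consider

$$\Lambda_m:=\inf\{\lambda(\Omega(\boldsymbol x)):\boldsymbol x\in\mathbb R^{dm}\},\qquad \Omega(\boldsymbol x):=\bigcup_{i=1}^mB(x_i,1).\tag{1}$$

Given $\boldsymbol x$, let $X$ be the set of centers, let $f(y):=\operatorname{dist}(y,X)$, and let $\sigma(y)\subset X$ be the set of centers nearest to $y$. Then $\Omega=\Omega(\boldsymbol x)=\{f<1\}$ and $\overline\Omega=\{f\le1\}$.

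**Definition 1** (*Cavities*) A *cavity*, also called a *hole* when $d=2$, is a bounded connected component of $\{f>1\}$.

Isolated uncovered points are not counted, since they do not affect the eigenvalue.

**Definition 2** (*Circumcenters*) If a nonempty set $\sigma\subset X$ lies on a sphere of radius at most $6$, let $z_\sigma$ be the unique point of its affine hull that is equidistant from all points of $\sigma$. We denote by $Z$ the finite set of all these points.

Note that $X\subset Z$. Also, any point equidistant from the points of $\sigma$ projects orthogonally onto the affine hull at $z_\sigma$.

Let $\theta_d$ be the infimum of the densities of periodic coverings of $\mathbb R^d$ by closed unit balls. This is the usual covering density [16, Chap. 1], and $\theta_2=2\pi/(3\sqrt3)$ by [13]. Throughout,

$$R:=(m/\theta_d)^{1/d}.$$

If $n$ closed unit balls cover a cube of side $\ell$, periodic repetition gives

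$$n|B_1|\ge\theta_d\,\ell^d.\tag{2}$$

Conversely, by averaging, some translate of a periodic covering of density $\theta$ has at most $\theta R^d$ centers in $B_R$. The corresponding balls cover $B_{R-1}$, and for $\theta$ close to $\theta_d$ there are at most $m$ of them. After an arbitrarily small contraction the open balls also form a covering. Hence, for $R>1$,

$$\Lambda_m\le\lambda_B(R-1)^{-2}.\tag{3}$$

### 2.1 Existence and Bounded Overlap

For $d=2$, existence and connectedness were proved in [3]. We need them in all dimensions.

**Lemma 1** *Problem (1) has a solution, and $\Lambda_{m+1}<\Lambda_m$. Every minimizer is connected and has distinct centers, and each unit ball contains at most $C$ points of $X$ and at most $C$ points of $Z$.*

*Proof* In a minimizing sequence, keep a component with the lowest eigenvalue and replace the other balls by copies of one of its balls. After translating and extracting a subsequence, the centers converge to some $\boldsymbol x$. The normalized eigenfunctions converge, weakly in $H^1$ and strongly in $L^2$, to a function $v$ that vanishes a.e. outside $\Omega=\Omega(\boldsymbol x)$ and has Rayleigh quotient at most $\Lambda_m$.

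If $y\in\partial\Omega\setminus Z$, then $y\notin\operatorname{conv}\sigma(y)$, so some direction points strictly into all the balls whose boundary contains $y$. Thus $\Omega$ has the segment property away from the finite set $Z$, which has zero capacity. It follows that $v\in H_0^1(\Omega)$, and $\boldsymbol x$ is a minimizer.

Adding to a connected union a ball centered at an outermost boundary point strictly lowers the eigenvalue, so $\Lambda_{m+1}<\Lambda_m$. Therefore a minimizer is connected and is not contained in a union of $m-1$ unit balls. In particular, $B(y,1)$ contains no more centers than are needed to cover $B(y,2)$. The bound for $Z$ follows. $\square$

### 2.2 Adding and Removing Balls

From now on $m$ is large, $\Omega$ is any minimizer, and $\lambda:=\Lambda_m$. Let $u\ge0$ be the first eigenfunction, normalized by $\int u^2=R^{d+2}$. The distribution $\omega:=\Delta u+\lambda u$ is a nonnegative measure on $\partial\Omega$ with total mass $\lambda\int u$. From (3), the Faber–Krahn inequality and the bound $\|u\|_\infty\le C\lambda^{d/4}\|u\|_2$ (see [7]) we get

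$$c\le\lambda R^2\le C,\qquad c\le\frac{|\Omega|}{R^d}\le C,\qquad u\le CR,\qquad c\le\frac{\omega(\mathbb R^d)}{R^{d-1}}\le C.\tag{4}$$

Set $q(v):=\int(|\nabla v|^2-\lambda v^2)$. For $\varphi\in C_c^\infty(\mathbb R^d)$ and bounded Lipschitz $\chi$,

$$q(u+\varphi)=q(\varphi)-2\int\varphi\,d\omega,\qquad q(\chi u)=\int u^2|\nabla\chi|^2.\tag{5}$$

Let $A(y,s)$ be the mean of $u$ on $\partial B(y,s)$. Let $M(y,s):=\sup_{B(y,s)}u$ and $M(y):=M(y,10)$. Since $\Delta u\le\omega$,

$$A(y,b)-A(y,a)\le\int_a^b\frac{\omega(B(y,s))}{|\partial B_s|}\,ds\qquad(0<a<b).\tag{6}$$

Since $\Delta u\ge-\lambda u\ge-C/R$, the standard estimates for subsolutions [10, Chaps. 2 and 8] give, for $s\le R$,

$$M(y,s)\le CA(y,2s)+\frac{Cs^2}{R},\qquad M(y,s)^2\le Cs^{-d}\int_{B(y,2s)}u^2.\tag{7}$$

For $0<\delta\le1$ put $g(\delta):=\log(2/\delta)$ if $d=2$ and $g(\delta):=\delta^{2-d}$ if $d\ge3$. Suppose that $f(p)\ge1+\delta$. Then $u=0$ on $B(p,\delta)$, and (6) yields

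$$A(p,b)\le Cg(\delta)\,\omega(B(p,b))\qquad(\delta\le b\le40).\tag{8}$$

If in addition $p\in B(y,10)$, then (7) and (8) give

$$M(y)\le Cg(\delta)\,\omega(B(y,50))+C/R.\tag{9}$$

**Lemma 2** *For all $y\in\mathbb R^d$, $1\le s\le R$ and $1\le i\le m$,*

$$\omega(B(y,s))\le Cs^{d-1},\qquad M(x_i)\ge c/R.\tag{10}$$

*Proof* Let $\chi$ be a cut-off equal to $0$ on $B(x_i,3/2)$ and to $1$ outside $B(x_i,2)$. Then $\chi u$ is admissible for the union of the other $m-1$ balls, and (5) gives

$$\Lambda_{m-1}-\Lambda_m\le CR^{-d-2}M(x_i,2)^2.\tag{11}$$

We first find a ball that is cheap to remove. By (4) and the Loomis–Whitney inequality, some coordinate projection of $\Omega$ has measure at least $cR^{d-1}$. It therefore contains $cR^{d-1}$ points at mutual distances at least $1$. On the line above each of them, choose a point $y_k$ with $f(y_k)=2$. The balls $B(y_k,50)$ have bounded overlap, so one of them has $\omega$-measure at most $C$, and then $M(y_k)\le C$ by (9). Applying (11) to a center nearest to this $y_k$ gives $\Lambda_{m-1}-\Lambda_m\le CR^{-d-2}$. This holds for all large $m$, so

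$$\Lambda_{m+k}\ge\lambda-CkR^{-d-2}\qquad(k\ge1).$$

Now cover $B(y,2s)$ by $k\le Cs^d$ additional balls. Let $\varphi\ge0$ be supported in $B(y,2s)$, equal to $1$ on $B(y,s)$, with $\varphi\le1$ and $|\nabla\varphi|\le C/s$. The function $v=u+s\varphi$ is admissible for the enlarged union, and $\int v^2\le CR^{d+2}$. Thus

$$-Cs^d\le q(v)\le Cs^d-2s\,\omega(B(y,s)),$$

which is the first estimate.

By (4), there is a point $y$ with $\omega(B(y,1/2))\ge c/R$. Add the ball $B(y,1)$ and use $v=u+\tau\varphi$, where $\varphi$ is a cut-off between $B(y,1/2)$ and $B(y,1)$ and $\tau$ is a small multiple of $1/R$. Then $q(v)\le-cR^{-2}$, so $\Lambda_m-\Lambda_{m+1}\ge cR^{-d-4}$. Using this with $m-1$ in place of $m$, together with (11), gives the second estimate. $\square$

Inserting (10) in (6), (7) and (9), we obtain

$$M(y,s)\le C\,(A(y,1)+s)\qquad(1\le s\le R/2),\tag{12}$$

$$M(y)\le Cg(\delta)\quad\text{if } f(p)\ge1+\delta\text{ for some }p\in B(y,10).\tag{13}$$

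So the gaps are shallow wherever $u$ is large. The next lemma shows that they are also bounded.

**Lemma 3** *There are constants $t_0\ge1$ and $c_0\in(0,1)$ with the following property. If $M(y)\ge t_0$, then $f<2$ on $B(y,10)$, and there is $a\in(3,4)$ such that the shell $\{x:\big||x-y|-a\big|\le c_0\}$ is contained in $\Omega$.*

*Proof* Given $\delta\in(0,1)$, by (13) we can choose $t_0$ so that $f\le1+\delta$ on $B(y,10)$. Let $x\in B(y,5)$ satisfy $f(x)\ge1$, and let $P$ be the Voronoi cell of some $x_i\in\sigma(x)$. Since $B(x_i,3)\subset B(y,10)$ and $P$ is convex, $P\subset\overline{B(x_i,1+\delta)}$. Thus $P$ is a polytope, and its vertices $v_k$ belong to $Z$. Writing $x=\sum\alpha_kv_k$ as a convex combination, we find

$$\sum\alpha_k|v_k-x|^2=\sum\alpha_k|v_k-x_i|^2-|x-x_i|^2\le3\delta.$$

By Lemma 1, the set $B(y,5)\setminus\Omega$ is therefore covered by at most $C$ closed balls of radius $\sqrt{3\delta}$. Fix $\delta$ so that their diameters add up to less than $1/2$. The radii in $(3,4)$ for which the sphere about $y$ misses all these balls then contain an interval of length at least $c$. $\square$

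### 2.3 Convergence to a Ball

Testing with $(u-t)_+$, whose $L^2$ norm is at least $\|u\|_2-t|\Omega|^{1/2}$, we get

$$\lambda(\{u>t\})\le(1+Ct/R)\,\lambda\qquad(0<t\le cR).\tag{14}$$

We also use the quantitative Faber–Krahn inequality of [5]. It states that for every open set $E$ of finite measure there is a ball $B$ with $|B|=|E|$ and

$$|E|^{2/d}\lambda(E)-|B_1|^{2/d}\lambda_B\ge c\,\big(|E\triangle B|/|E|\big)^2.\tag{15}$$

**Theorem 1** *For each $d\ge2$ there is $\kappa>0$ such that, for $m$ large,*

$$(1-R^{-\kappa})\,\lambda_BR^{-2}\le\Lambda_m\le\lambda_B(R-1)^{-2}.$$

*Moreover, for every minimizer there is a point $z$ such that:*

*(i) $\Omega\subset B(z,R+R^{1-\kappa})$ and $|\Omega\triangle B(z,R)|\le R^{d-\kappa}$;*

*(ii) $f\le1+R^{-\kappa}$ and $M\ge R^{1/2}$ on $B(z,R-R^{1-\kappa})$;*

*(iii) $|\Omega\cap\{u\le R^{1/2}\}|\le R^{d-\kappa}$.*

*In particular, $R^{-1}(\overline\Omega-z)$ converges to the closed unit ball, in measure and in the Hausdorff distance.*

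*Proof* Put $\ell:=R^{1/2}$ and $\delta:=R^{-1/(2d)}$, so that $g(\delta)\le C\ell$. Tile space with cubes of side $\ell$. By (12) and (13), there is $C_0\ge1$ such that $u\le C_0\ell$ on every cube containing a point where $f\ge1+\delta$. Let $E:=\{u>C_0\ell\}$, and let $G$ be the union of the cubes that meet $E$. Then $f<1+\delta$ on $G$.

For a cube $Q$ of $G$, apply (2), rescaled by $1+\delta$, to the concentric cube of side $\ell-6$. It shows that $Q$ contains at least $(1-C\delta)\,m|Q|/|B_R|$ of the balls $B(x_i,1)$. Hence $|E|\le|G|\le(1+C\delta)|B_R|$. By the Faber–Krahn inequality, (14) and (3),

$$|B_1|^{2/d}\lambda_B\le|E|^{2/d}\lambda(E)\le(1+C\delta)|B_R|^{2/d}\lambda\le(1+C\delta)|B_1|^{2/d}\lambda_B.$$

This gives the lower bound for $\lambda$, and also $|E|\ge(1-C\delta)|B_R|$. Consequently all but $C\delta m$ of the balls lie in $G$, and $|\Omega\setminus E|\le C\delta R^d$. This proves (iii). By (15), there is a point $z$ with

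$$|\Omega\triangle B(z,R)|\le C\delta^{1/2}R^d.$$

Next let $s:=C_1\delta^{1/(2d)}R$ with $C_1$ large. If $|y-z|\ge R+2s$, the second estimate in (7) gives

$$u(y)\le C\big(s^{-d}|\Omega\cap B(y,2s)|\big)^{1/2}M(y,2s)\le\tfrac12M(y,2s).$$

By iteration, $u\le CR\,2^{-k}$ outside $B(z,R+2ks)$. Take $k$ to be a large multiple of $\log R$ and recall that $M(x_i)\ge c/R$ for every center. We obtain

$$\Omega\subset B':=B(z,(1+\eta)R),\qquad\eta:=C\delta^{1/(2d)}\log R.$$

Let $\phi\ge0$ be the first eigenfunction of $B'$, normalized like $u$, so that $\phi\ge c\operatorname{dist}(\cdot,\partial B')$ in $B'$. We have $u\in H_0^1(B')$ and $\lambda\le(1+C\eta)\lambda(B')$. The spectral gap of the ball therefore gives $\|u-\phi\|_2^2\le C\eta R^{d+2}$.

Now let $s:=C_2\eta^{1/(d+2)}R$, and suppose that $y\in B'$ satisfies $A(y,1)\le s$. By (12), $u\le Cs$ on $B(y,s)$. If $\operatorname{dist}(y,\partial B')\ge C_3s$, with $C_3$ large and independent of $C_2$, then $\phi-u\ge s$ on $B(y,s)$. This gives $s^{d+2}\le C\eta R^{d+2}$, which is false for $C_2$ large. Hence $M\ge s$ on $B(z,R-C_3s)$. Since $s/\ell\to\infty$, (13) gives $f<1+\delta$ there. All the assertions follow with any $\kappa<1/(4d^2(d+2))$. $\square$

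## 3 Minimizers in the Plane

In this section $d=2$, so that $\pi R^2=\frac{3\sqrt3}{2}m$. We identify $\mathbb R^2$ with $\mathbb C$. In the hexagonal covering, each center has six neighbors at distance $\sqrt3$.

**Definition 3** (*Defect and orientation*) Suppose that $B(x_i,2)$ contains exactly six other centers $y_1,\dots,y_6$. Minimize

$$\max_k\big|y_k-x_i-\sqrt3\,e^{\mathrm i(\vartheta+k\pi/3)}\big|$$

over $\vartheta$ and over the labelings. The *defect* $\varepsilon_i$ is the smaller of this minimum and $1$. The *orientation* is $\psi_i:=e^{6\mathrm i\vartheta}$ for an optimal $\vartheta$. For all other centers, set $\varepsilon_i:=1$ and $\psi_i:=0$.

### 3.1 Hexagonal Crystallization

Fix a Delaunay triangulation of $X$. It has at most $2m$ triangles and $3m$ edges, and the open circumdiscs contain no centers. For a triangle $T$, let $o_T$ be its circumcenter, $\varrho_T$ its circumradius, and $e_T$ the largest deviation of a side length from $\sqrt3$. Let $\mathcal T_t$ be the set of closed triangles that meet $\{u>t\}$.

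**Lemma 4** *We have $\Lambda_m\ge\lambda_B(R+C)^{-2}$. Moreover, for $t_0\le t\le R^{1/2}$,*

$$(2m-\#\mathcal T_t)+\sum_{T\in\mathcal T_t}e_T^2\le CtR.\tag{16}$$

*Proof* Let $u(y)>t$. By Lemma 3, no open disc of radius $2$ that is free of centers has $y$ in its closure. Hence $y$ is interior to the convex hull of $X$, and every triangle containing $y$ has $\varrho_T<2$. In particular $\mathcal T_t$ covers $\{u>t\}$.

For $T\in\mathcal T_t$ put $\delta_T:=(\varrho_T-1)_+$. If $\delta_T>0$, then $f(o_T)=1+\delta_T$, and (9) at a point of $T\cap\{u>t\}$ gives

$$1\le C\log(2/\delta_T)\,\omega(B(o_T,52)).$$

Thus $\delta_T\le C\omega(B(o_T,52))$. These discs have bounded overlap by Lemma 1, so (4) yields $\sum\delta_T\le CR$.

A triangle with angles $\alpha_1,\alpha_2,\alpha_3$ has sides $2\varrho_T\sin\alpha_k$ and area

$$2\varrho_T^2\sin\alpha_1\sin\alpha_2\sin\alpha_3\le\varrho_T^2\Big(\tfrac{3\sqrt3}4-c\sum_k(\alpha_k-\tfrac\pi3)^2\Big).$$

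Since $e_T^2\le C(\varrho_T-1)^2+C\sum_k(\alpha_k-\pi/3)^2$, treating $\varrho_T\le1$ and $\varrho_T>1$ separately gives

$$|T|\le\tfrac{3\sqrt3}{4}+C\delta_T-c\,e_T^2.$$

On the other hand, (14) and the Faber–Krahn inequality give $|\{u>t\}|\ge\pi\lambda_B/\lambda-CtR$. Summing over $\mathcal T_t$, we arrive at

$$\frac{\pi\lambda_B}{\lambda}+\frac{3\sqrt3}{4}(2m-\#\mathcal T_t)+c\sum_{T\in\mathcal T_t}e_T^2\le\pi R^2+CtR.$$

Taking $t=t_0$ proves the first claim, and (16) follows from (3). $\square$

Fix a small absolute constant $e_0>0$, and call $T\in\mathcal T_{t_0}$ *regular* if $e_T\le e_0$. We take $e_0$ so small that, in particular, all angles of a regular triangle lie in $(2\pi/7,2\pi/5)$. By (16), the number $F$ of regular triangles is at least $2m-CR$.

Call an edge *exposed* if it belongs to exactly one regular triangle, and let $b$ be the number of exposed edges. Counting edges gives $3F+b\le6m$, so

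$$b\le CR.\tag{17}$$

For a regular triangle $T$, let $a$ be the unit vector along one of its sides and set $\psi_T:=a^6$. Define the *orientation field* $\Psi:=\sum_{T\text{ regular}}\psi_T\mathbf 1_T$.

**Lemma 5** *For all $\varphi\in C_c^\infty(\mathbb R^2)$ and $h\in\mathbb R^2$,*

$$\Big|\int\Psi\,\nabla\varphi\Big|\le CR\|\varphi\|_\infty+CR^{1/2}\|\nabla\varphi\|_2,\tag{18}$$

$$\|\Psi(\cdot+h)-\Psi\|_2^2\le CR\,(1+|h|).\tag{19}$$

*Proof* Let $S_0,S_1,S_2$ be the sides of a regular triangle $T$, oriented counterclockwise, with side vectors $\sqrt3\,a_k$. Let $a=a_0/|a_0|$ be the unit vector defining $\psi_T$, and let $\xi:=e^{2\pi\mathrm i/3}$. Then $a_k=a\xi^k(1+\eta_k)$ with $|\eta_k|\le Ce_T$. Since $\sum a_k=0$, we have $\sum\xi^k\eta_k=0$. For $n=\pm6$ this gives the cancellation

$$\sum_k(a_k^n-a^n)\,a_k=n\,a^{n+1}\sum_k\xi^k\eta_k+O(e_T^2)=O(e_T^2).$$

Let $\varphi_T$ be the mean of $\varphi$ on $T$. We have $|a_k^n-a^n|\le Ce_T$ and $\int_{S_k}|\varphi-\varphi_T|\le C\int_T|\nabla\varphi|$. With Green's formula, we obtain

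$$\sum_ka_k^n\int_{S_k}\varphi(\zeta)\,d\zeta=2\mathrm i\,a^n\int_T\bar\partial\varphi+O\Big(e_T^2\|\varphi\|_\infty+e_T\int_T|\nabla\varphi|\Big).$$

Now sum over the regular triangles. Since $n$ is even, the two contributions of each shared edge cancel on the left. By (17), the left side is therefore at most $CR\|\varphi\|_\infty$ in modulus. Using $\sum e_T^2\le CR$, we bound both $\int\Psi\,\bar\partial\varphi$ (for $n=6$) and $\int\overline\Psi\,\bar\partial\varphi$ (for $n=-6$) by the right side of (18). Conjugating the second bound controls $\int\Psi\,\partial\varphi$, and (18) follows.

By the triangle inequality, it suffices to prove (19) for $L:=|h|\ge1$. Let $k_L$ be a standard radial mollifier supported in $B_L$, and let $N$ be the fundamental solution of the Laplacian. The function $N_L:=N-N*k_L$ vanishes outside $B_L$, and $\|\nabla N_L\|_1\le CL$. For $w\in C_c^\infty$ define

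$$V_1:=\nabla N_L*w,\qquad V_2:=-h\int_0^1(k_L*w)(\cdot-sh)\,ds.$$

Then $w(\cdot-h)-w=\operatorname{div}\big(V_1(\cdot-h)-V_1+V_2\big)$. Moreover $\|V_j\|_\infty\le CL\|w\|_\infty$, and $\|DV_j\|_2\le C\|w\|_2$ by Plancherel's theorem. Thus (18) gives

$$\Big|\int(\Psi(\cdot+h)-\Psi)\,w\Big|\le CRL\|w\|_\infty+CR^{1/2}\|w\|_2.$$

By approximation we may take for $w$ the conjugate of $\Psi(\cdot+h)-\Psi$, and this yields (19). $\square$

We are now ready to prove crystallization.

**Theorem 2** *Let $d=2$ and let $m$ be large. Then*

$$\Big|\Lambda_m-\frac{2\pi j_{0,1}^2}{3\sqrt3\,m}\Big|\le Cm^{-3/2},$$

*and every minimizer satisfies*

$$\sum_{i=1}^m\varepsilon_i^2\le C\sqrt m,\qquad\sum_{|x_i-x_j|\le L}|\psi_i-\psi_j|^2\le CL^3\sqrt m\quad(L\ge1).\tag{20}$$

*Along any sequence of minimizers with $m\to\infty$, the fields $\Psi(z+R\,\cdot)$ have a subsequence converging in $L^2(\mathbb R^2)$. The limit has bounded variation, has modulus one on $B_1$, and vanishes outside $B_1$.*

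*Proof* The estimate for $\Lambda_m$ follows from (3) and Lemma 4.

A center belongs to at most six regular triangles, so at least $F/2\ge m-CR$ centers belong to one. If such a center is not an endpoint of an exposed edge, it is surrounded by exactly six regular triangles. Call a center *good* if it and its six neighbors are all surrounded in this way. By (17) and Lemma 1, all but $CR$ centers are good.

For $e_0$ small, the six triangles around a surrounded center $x_j$ cover $B(x_j,5/4)$, so this disc contains no other center. If $x_i$ is good, the seven such discs about $x_i$ and its neighbors cover $B(x_i,2)$. Thus $B(x_i,2)$ contains exactly six other centers. Let $e_i$ be the largest $e_T$ among the triangles at $x_i$. Then

$$\varepsilon_i\le Ce_i,\qquad|\Psi-\psi_i|\le Ce_i\ \text{ a.e. on }B(x_i,1/2).$$

By (16), the sum of $e_i^2$ over the good centers is at most $CR$. This proves the first estimate in (20).

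Each center has at most $CL^2$ others within distance $L$. Pairs containing a center that is not good therefore contribute at most $CL^2R$ to the second sum. The discs $B(x_i,1/2)$ about good centers are disjoint, so the remaining pairs contribute at most

$$CL^2\sum_{x_i\text{ good}}e_i^2+C\int_{|h|\le L+1}\|\Psi(\cdot+h)-\Psi\|_2^2\,dh\le CL^3R.$$

Finally, (19) and the Kolmogorov–Riesz theorem give the compactness of $\Psi(z+R\,\cdot)$. After rescaling (18), any limit $\Psi_\infty$ satisfies $|\int\Psi_\infty\nabla\varphi|\le C\|\varphi\|_\infty$, so it has bounded variation. The regular triangles lie in $B(z,R+R^{1-\kappa})$, and their total area is at least $\frac{3\sqrt3}4F-C\sum e_T\ge\pi R^2-CR^{3/2}$. Hence $|\Psi_\infty|=\mathbf 1_{B_1}$. $\square$

*Remark 1* The order $\sqrt m$ in the first estimate of (20) is optimal. The proof of Lemma 2 provides $c\sqrt m$ centers lying on the boundary of an empty disc of radius $2$, and each of them has $\varepsilon_i\ge c$. The second sum has at least $c\,mL^2$ terms for $1\le L\le R$. Thus the mean square difference of orientations at distance at most $L$ is $O(L/\sqrt m)$.

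### 3.2 Absence of Holes Away from a Boundary Layer

The preceding estimates still allow tiny holes throughout $\Omega$. We exclude them by contracting the whole configuration.

**Theorem 3** *Let $d=2$ and let $m$ be large. For every minimizer,*

$$B(z,R-R^{1-\kappa})\subset\overline\Omega\subset\overline{B(z,R+R^{1-\kappa})}.$$

*Moreover, all but at most $C\sqrt m\log m$ of the closed discs $\overline{B(x_i,1)}$ lie in the interior of $\overline\Omega$.*

*Proof* We claim that there is $C_4$ such that

$$M(y)\ge C_4\log R\quad\Longrightarrow\quad f\le1\text{ on }B(y,3).\tag{21}$$

By (13), we can choose $C_4$ so that the hypothesis implies $f\le1+R^{-3}$ on $B(y,10)$. Let $a$ be given by Lemma 3, and let $1+\delta$ be the maximum of $f$ on $\overline{B(y,a)}$, attained at $p$. Suppose that $\delta>0$. Then $\delta\le R^{-3}$ and $B(p,c_0)\subset B(y,a)$.

By (7), (6) and (10),

$$M(y)\le CA(p,28)+C\le CA(p,c_0)+C,$$

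so $A(p,c_0)\ge1$. It follows from (8) that

$$\mu:=\omega(B(y,a))\ge c/\log(2/\delta).$$

The set $\Omega':=\{f<1+2\delta\}$ contains $B(y,a+c_0)$. It is a union of $m$ discs of radius $1+2\delta$, so scaling and minimality give $\lambda(\Omega')\ge(1-4\delta)\lambda$. Let $\varphi$ be a cut-off between $B(y,a)$ and $B(y,a+c_0)$. Let $v:=u+\tau\varphi\in H_0^1(\Omega')$, where $\tau$ is a small multiple of $\mu$. Since $\mu\le C$, (5) gives

$$-C\delta R^2\le-4\delta\lambda\int v^2\le q(v)\le-c\mu^2.$$

Thus $\delta\log^2(2/\delta)\ge cR^{-2}$, which contradicts $\delta\le R^{-3}$. This proves (21).

The inclusions follow from (21) and Theorem 1. For the last assertion, apply (16) with $t=C_4\log R$. The family $\mathcal T_t$ contains at least $2m-CR\log R$ regular triangles, and these have at least $m-CR\log R$ vertices. Each such vertex satisfies $M(x_i)\ge t$, so $B(x_i,3)\subset\overline\Omega$ by (21). $\square$

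## 4 Cavities in Dimensions Four and Higher

We now dilate the configuration or, equivalently, shrink the balls. This requires a deformation that pushes $\partial\Omega$ inwards with bounds independent of the angles at which the spheres meet.

**Lemma 6** *There is a $1$-Lipschitz field $W:\mathbb R^d\to\mathbb R^d$ such that*

$$f(x+\tau W(x))^2\ge f(x)^2+\tau|W(x)|^2\qquad(0\le\tau\le1),\tag{22}$$

*$|W|\le2f$, and $\operatorname{dist}(x,Z)\le3|W(x)|$ whenever $f(x)\le2$.*

*Proof* The function

$$H(y):=\tfrac12\big(|y|^2-f(y)^2\big)=\max_i\big(y\cdot x_i-\tfrac12|x_i|^2\big)$$

is convex, with subdifferential $\operatorname{conv}\sigma(y)$. Hence $y\mapsto f(y)^2-2|y-x|^2$ is strongly concave. Let $p=p(x)$ be its maximizer, and set $W:=p-x$. The optimality condition reads $p^*:=2x-p\in\operatorname{conv}\sigma(p)$, and $2W=p-p^*$. For two points $x_1',x_2'$, monotonicity of the subdifferential gives

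$$|(p_1-p_2)-(p_1^*-p_2^*)|\le|(p_1-p_2)+(p_1^*-p_2^*)|=2|x_1'-x_2'|.$$

So $W$ is $1$-Lipschitz.

By maximality, $f(p)^2\ge f(x)^2+2|W|^2$. Since $f(p)\le f(x)+|W|$, this gives $|W|\le2f(x)$. The convexity of $H$ gives

$$f(x+\tau W)^2\ge(1-\tau)f(x)^2+\tau f(p)^2-\tau(1-\tau)|W|^2,$$

and (22) follows.

If $f(x)\le2$, then $f(p)\le6$, so $z_{\sigma(p)}\in Z$. This point is the projection of $p$ onto the affine hull of $\sigma(p)$, which contains $p^*$. Hence $|p-z_{\sigma(p)}|\le2|W|$, and $|x-z_{\sigma(p)}|\le3|W|$. $\square$

Let $\Gamma:=\partial\{f>1\}$ and $Z_1:=\{z\in Z:\operatorname{dist}(z,\Gamma)<3\}$. In the rest of this section $z$ denotes a generic point of $Z$.

**Lemma 7** *If $d\ge4$, then $\sum_{z\in Z_1}M(z)^2\ge cR^d$.*

*Proof* We fix the minimizer and let $\epsilon\to0$. The symbols $O(\cdot)$ and $o(\cdot)$ may depend on the minimizer, while $c$ and $C$ do not.

*Step 1: the deformation.* Let $\beta$ be a cut-off with $0\le\beta\le1$ and $|\nabla\beta|\le4$, equal to $1$ within distance $1/4$ of $\Gamma$ and to $0$ beyond distance $1/2$. On its support we have $f\le3/2$ and $|W|\le3$, and the nearest points of $Z$ belong to $Z_1$. For a constant $K=K(d)\ge1$ define

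$$\Theta(x):=x+\frac{\epsilon\,\beta(x)W(x)}{\max(|W(x)|^2,K\epsilon)}.$$

Then $|\Theta(x)-x|\le\min(|W(x)|,\sqrt\epsilon)$ and

$$|D\Theta-I|\le\frac{C\epsilon}{\max(|W|^2,K\epsilon)}\le\frac CK.$$

We fix $K$ so that the right side is at most $1/2$. Then $\Theta$ is a bi-Lipschitz homeomorphism of $\mathbb R^d$. On the support of $\beta$, Lemma 6 gives $\operatorname{dist}(\Theta(x),Z_1)\le\min(4|W(x)|,2)$. Therefore

$$|D\Theta(x)-I|\le C\epsilon\,\Phi(\Theta(x)),\qquad\Phi(y):=\sum_{z\in Z_1}\frac{\mathbf 1_{B(z,3)}(y)}{|y-z|^2+\epsilon}.\tag{23}$$

Put $\rho_z:=4\sqrt{K\epsilon}$ for $z\in Z_1$ and $\rho_z:=\epsilon^{3/4}$ for $z\in Z\setminus Z_1$. For small $\epsilon$ the balls $B(z,2\rho_z)$ are disjoint. Let $\chi$ vanish on each $B(z,\rho_z)$, equal $1$ outside the balls $B(z,2\rho_z)$, and be radially affine in between. Set $w:=\chi u$ and $v:=w\circ\Theta$.

*Step 2: $v$ vanishes on $\{f^2\ge1-\epsilon\}$.* If $f(x)\ge1$, then $f(\Theta(x))\ge1$ by (22), so $v(x)=0$.

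Suppose next that $1-\epsilon\le f(x)^2<1$ and $\beta(x)=1$. If $|W(x)|^2\ge K\epsilon$, then (22) again gives $f(\Theta(x))\ge1$. Otherwise $\operatorname{dist}(\Theta(x),Z_1)<4\sqrt{K\epsilon}$, and $\chi(\Theta(x))=0$.

As $\epsilon\to0$, the remaining points $x$ accumulate only at points $y\in\{f=1\}\setminus\Gamma$. Such a point $y$ is a local maximum of $f$. It lies in the interior of $\operatorname{conv}\sigma(y)$, for otherwise some unit vector $e$ would satisfy $e\cdot(x_i-y)\le0$ for all $x_i\in\sigma(y)$, and then $f(y+se)^2\ge1+s^2$ for small $s>0$. Hence $y\in Z$, and $f(x)\le1-c_y|x-y|$ near $y$ for some $c_y>0$. Each remaining point $x$ is therefore within $O(\epsilon)$ of such a $y$. If $y\in Z_1$, then $|\Theta(x)-y|\le\sqrt\epsilon+O(\epsilon)<\rho_y$. If $y\notin Z_1$, then $\Theta(x)=x\in B(y,\rho_y)$. In both cases $v(x)=0$.

It follows that $v\in H_0^1(\{f<r\})$ for every $r>\sqrt{1-\epsilon}$. By scaling and minimality, $\lambda(\{f<r\})\ge\lambda/r^2$. Since $\int v^2\to R^{d+2}$, we obtain for small $\epsilon$

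$$q(v)\ge\epsilon\lambda\int v^2\ge c\,\epsilon R^d.\tag{24}$$

*Step 3: upper bound.* Write $\Sigma:=\sum_{z\in Z_1}M(z)^2$. By (5), and because $d\ge4$,

$$q(w)=\int u^2|\nabla\chi|^2\le C\epsilon^{(d-2)/2}\Sigma+O(\epsilon^{3(d-2)/4})\le C\epsilon\Sigma+o(\epsilon).$$

By Lemma 1, $\Phi\le C/\epsilon$. A change of variables and (23) give

$$q(v)\le q(w)+C\epsilon\int(|\nabla w|^2+\lambda w^2)\,\Phi\le Cq(w)+C\epsilon\int(|\nabla u|^2+\lambda u^2)\,\Phi.$$

To estimate the last integral, we use the identity $\Delta(u^2)=2|\nabla u|^2-2\lambda u^2$, valid in the sense of distributions on $\mathbb R^d$. As in [2], test it with the superharmonic function $(|y-z|^2+\eta)^{(2-d)/2}$ multiplied by a cut-off between $B(z,3)$ and $B(z,4)$, and let $\eta\to0$. This yields

$$\int_{B(z,3)}(|\nabla u|^2+\lambda u^2)\,|y-z|^{2-d}\,dy\le CM(z)^2.$$

Since $d\ge4$, we have $|y-z|^{-2}\le C|y-z|^{2-d}$ on $B(z,3)$. Hence $q(v)\le C\epsilon\Sigma+o(\epsilon)$, and comparison with (24) proves the lemma. $\square$

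**Theorem 4** *Let $d\ge4$ and let $m$ be large. Then every minimizer of problem (1) has at least $c\,m^{1-2/d}$ cavities.*

*Proof* Every $z\in Z_1$ is within distance $4$ of a center. If $M(z)<t_0$, then $B(z,10)$ contains one of the balls $B(x_i,1)$, and $u<t_0$ on that ball. By Lemma 1 and Theorem 1(iii), there are at most $CR^{d-\kappa}$ such points $z$. Their contribution to the sum in Lemma 7 is at most $Ct_0^2R^{d-\kappa}$.

Since $M\le CR$ everywhere, Lemma 7 shows that at least $cR^{d-2}$ points $z\in Z_1$ satisfy $M(z)\ge t_0$. For each of them, $B(z,3)$ meets a component of $\{f>1\}$. By Lemma 3, this component is enclosed by a shell contained in $\Omega$, so it is a cavity lying in $B(z,4)$. By Lemma 1, each cavity arises from at most $C$ points $z$. There are therefore at least $cR^{d-2}\ge c\,m^{1-2/d}$ cavities. $\square$

*Remark 2* For $d\le3$ the argument breaks down in Step 3 of Lemma 7, because the capacity of a ball of radius $\epsilon$ is no longer $o(\epsilon)$. In the plane, the same contest between capacity and dilation has the opposite outcome, as the proof of Theorem 3 shows.

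## 5 Conclusions and Future Works

For large $m$, minimizing the first Dirichlet eigenvalue [12] over unions of equal balls selects a round shape at the large scale and an asymptotically thinnest covering at the small scale. In the plane, this forces hexagonal order with $O(\sqrt m)$ defects and a core without holes. For $d\ge4$, closing all the gaps is never optimal once $m$ is large.

Several questions remain open. In the plane, we have not excluded holes in the boundary layer, so the simple connectedness of $\overline\Omega$ expected in [3] is not fully established. We also do not know whether the limit orientation is constant, or whether $m^{3/2}\big(\Lambda_m-2\pi j_{0,1}^2/(3\sqrt3\,m)\big)$ converges. For $d\ge4$, we expect the number of cavities to be proportional to $m$. For $d=3$, where capacity and dilation act at the same order, the existence of cavities is undecided. Finally, our thresholds $m_0(d)$ are not explicit, and the results do not address the candidates proposed in [3] for $m\le10$.
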